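# Nonparametric Regression under Approximate Weak Separability: A Quantitative Gorman Theorem

Claude

*Autonomous unpublished manuscript*

Gorman's theorem says that weak separability in two overlapping groups of variables forces additivity. I prove that the theorem is stable, with an error of the best possible order. Let a regression function on a cube have slopes that are bounded above and away from zero, and let the regressor density be bounded in the same way. Suppose that, for each group in an arbitrary collection, the function is within $\epsilon$ in $L^p$ of some function that is weakly separable in that group. Then it is within $C\epsilon$ of a single function that is separable in all the groups, and additive up to a link where they overlap. Here $1\le p\le\infty$, and $C$ depends only on the number of regressors and the bounds. No further smoothness is needed, and Hölder smoothness passes to the components when it is present. For Hölder functions in this class and normal errors, I deduce the minimax $L^2$ rate under any set of tolerances for departures from separability. One estimator attains that rate without knowing the tolerances or the grouping.

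## 1 Introduction

Let $\{(X_i,Y_i)\}$ be an i.i.d. sample of size $n$ with $X_i\in[0,1]^d$, and let

$$a(x)=E(Y_1\mid X_1=x).\tag{1}$$

Separability restrictions make $a$ easier to estimate. Under *generalized additive separability* (GAS),

$$a(x)=F\Big(\sum_{j=1}^d\phi_j(x_j)\Big),\tag{2}$$

a one-dimensional rate is attainable even if the link $F$ is unknown (Horowitz, 2001; Horowitz and Mammen, 2007). Pinkse (2001) argues that (2) excludes interactions that matter in economics. He proposes marginal integration estimators under *weak separability* (WS), a concept that goes back to Leontief (1947). For a group $S\subset\{1,\dots,d\}$, let $x^S$ contain the regressors in $S$ and $x^{-S}$ the others. Let $\|\cdot\|_p$ be the $L^p$ norm under the law of $X_1$.

**Definition 1** *$\mathcal W_S$ is the class of functions $m(g(x^S),x^{-S})$ in $L^p$, where $g$ and $m$ are scalar-valued and measurable and $m$ is nondecreasing in its first argument. The separability defect of $a$ in $S$ is*

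$$\delta_S(a)=\inf_{b\in\mathcal W_S}\|a-b\|_p .$$

Pinkse's model makes the defect zero for a known list of disjoint groups. He notes that the grouping requires prior information, and that the choice among separability assumptions weighs misspecification bias against variance. The variance side of this comparison is now well understood. This paper is about the bias side.

Consider the production function of a firm that uses several inputs in several periods. Grouping the inputs by period may be a good approximation, and so may grouping them by type. If both groupings are exact, the theorems of Debreu (1960) and Gorman (1968) imply (2). Those theorems are silent when both are slightly wrong. They leave open that two WS models each have a negligible bias while the GAS model, which they jointly imply, has a much larger one.

I show that this cannot happen if the slopes of $a$ and the density of $X_1$ are bounded above and away from zero. For every collection $\mathcal F$ of groups and every $1\le p\le\infty$,

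$$\max_{S\in\mathcal F}\delta_S(a)\ \le\ \inf\Big\{\|a-b\|_p:\ b\in\bigcap_{S\in\mathcal F}\mathcal W_S\Big\}\ \le\ C\max_{S\in\mathcal F}\delta_S(a).\tag{3}$$

The first inequality is trivial, and shows that the order in the second is optimal. Each $\delta_S(a)$ is in turn comparable to the bias of the population version of Pinkse's simplest estimator. These one-group biases therefore determine, up to a constant, the bias of every nested or generalized additive model that separability restrictions define. For Hölder functions and normal errors, (3) yields the minimax rate under arbitrary bounds on the defects.

I know of no earlier bound of the form (3). The exact theory is in Debreu (1960), Aczél (1966), Gorman (1968) and Krantz et al. (1971). Stability theorems for additivity begin with Hyers (1941). They include Kalton and Roberts (1983) and Feige et al. (2016) for set functions, Blum et al. (1993) for errors on a small fraction of inputs, and Chambers and Echenique (2025) in decision theory. In that work the scale on which additivity should hold is given. Here the main difficulty is to construct it. Gowers and Long (2020) construct an approximate group structure from partial associativity in a finite setting, but it need not be close to an exact group.

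On the statistical side, Horowitz and Mammen (2007) and Schmidt-Hieber (2020) obtain rates for exact compositions. Baraud and Birgé (2014) obtain risk bounds that contain the distance from $a$ to a composite model. What (3) adds is an evaluation of that distance.

The results have limitations. The support is a cube, and some lower bound on the slopes is necessary. The constant $C$ depends on $d$, and the proof makes it very large. The estimator is used to establish a rate and is not designed for computation.

Section 2 describes the approximations and section 3 states the theorems. Section 4 discusses the slope condition and testing, and section 5 concludes. The theorems are proved in the appendix.

## 2 Approximation Methods

### 2.1 Three Regressors

The idea is easiest to explain, informally, when $a(x,y,z)$ is within $\epsilon$ of both $m_1(g(x,y),z)$ and $m_2(x,h(y,z))$. Fix $x_0,z_0$ and define $A_sy$ and $B_ty$ by

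$$g(x_0,A_sy)=g(x_0+s,y),\qquad h(B_ty,z_0)=h(y,z_0+t).\tag{4}$$

The maps $A_s$ and $B_t$ convert increments of $x$ and of $z$ into equivalent increments of $y$. The conversions can be made in either order, so $A_s$ and $B_t$ commute up to an error of order $\epsilon$. Additivity calls for a scale $\phi$ on which they are nearly translations.

The classical construction of $\phi$ marks off equal steps. With steps of length $\ell$, it incurs a discretization error of order $\ell$ and an accumulated error of order $\epsilon/\ell$. This suggests an accuracy of only $\sqrt\epsilon$.

I use a random walk instead. Let $\Pi\phi(y)$ be the average of $\phi(B_ty)$ over small $t$. A stationary distribution supplies a function $\phi$, with slopes bounded above and below, for which $\Pi\phi-\phi$ is nearly constant. Since $A_s$ nearly commutes with $\Pi$, the function $\phi(A_sy)-\phi(y)$ is nearly harmonic for the walk. The walk forgets its starting point in a number of steps that does not depend on $\epsilon$. This forces the function to be constant up to $O(\epsilon)$.

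Stationary measures serve as coordinates for exact group actions in Deroin et al. (2013). The passage from a small box to the whole cube uses alternating conditional expectations, as in Breiman and Friedman (1985).

### 2.2 General Case

Two groups $S,T$ *overlap* if $S\setminus T$, $S\cap T$ and $T\setminus S$ are all nonempty. Let $\bar{\mathcal F}$ be the smallest collection that contains $\mathcal F$, the singletons and $\{1,\dots,d\}$, and is closed under the union, intersection, differences and symmetric difference of overlapping members.

The structure of such a collection is known (Chein et al., 1981; see also Gorman, 1968). The members that overlap no other member form a tree under inclusion. Its internal nodes can be labelled *prime* or *complete* so that $\bar{\mathcal F}$ consists exactly of the nodes and the nonempty unions of children of a complete node. I label nodes with two children prime.

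A *tree function* for $\mathcal F$ is a function $g^{\{1,\dots,d\}}$ built as follows. At the leaves, $g^{\{j\}}=x_j$. At a node $S$ with children $S_1,\dots,S_D$,

$$g^S=\begin{cases}m^S(g^{S_1},\dots,g^{S_D}),&S\text{ prime},\\[2pt] F^S\big(\sum_{i=1}^D\phi^S_i(g^{S_i})\big),&S\text{ complete}.\end{cases}\tag{5}$$

The *components* $m^S,F^S,\phi_i^S$ are continuous and increasing, and each is defined on the product of the ranges of its arguments. A tree function belongs to $\mathcal W_S$ for every $S\in\bar{\mathcal F}$.

Let $d_{\mathcal F}$ be the largest number of children of a prime node, with $d_{\mathcal F}=1$ if no node is prime. For empty $\mathcal F$ it equals $d$. For disjoint groups it is Pinkse's dimension $d_m$. Now let $\mathcal F$ consist of the pairs $\{j,j+1\}$ with $d\ge3$, or of the rows and columns of an array with at least two of each. Every proper subset with two or more elements then overlaps a member of $\mathcal F$. The root is thus the only internal node and is complete, so (5) reduces to (2).

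Finally, define

$$\bar a_S(x^S)=\int a(x)\,dx^{-S},\qquad \beta_S(a)=\big\|a(X_1)-E\big(Y_1\mid \bar a_S(X_1^S),X_1^{-S}\big)\big\|_p .\tag{6}$$

The conditional mean in (6) is the population version of the estimator $\hat a^*_{S\chi}$ in Pinkse (2001), with uniform weights and no trimming.

## 3 Main Results

**Assumption A** *$d\ge3$, and $X_1$ has a density on $[0,1]^d$ with values in $[1/L,L]$, where $L\ge2$.*

The regressors can be dependent, and their density need not be known or continuous.

**Definition 2** *A function $b$ is $K$-regular if $t/K\le b(x+te_j)-b(x)\le Kt$ for every coordinate vector $e_j$ and every $t>0$, whenever both points are in its domain.*

**Assumption B** *$a$ is $L$-regular.*

A regressor with a decreasing effect can be reflected. Assumption B concerns $a$ only. The competitors in definition 1 can be discontinuous.

**Theorem 1** *Let assumptions A and B hold and let $1\le p\le\infty$. Let $S,T$ overlap, and put $P=S\setminus T$, $Q=S\cap T$, $R=T\setminus S$. There are $C$-regular functions $M,\psi_P,\psi_Q,\psi_R$ such that*

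$$\Big\|a-M\big(\psi_P(x^P)+\psi_Q(x^Q)+\psi_R(x^R),\,x^{-(S\cup T)}\big)\Big\|_p\le C\max\{\delta_S(a),\delta_T(a)\},$$

*where $C$ depends only on $d$ and $L$.*

When both defects vanish, this is Gorman's theorem for regular functions. Rates of convergence require a smoothness condition as well.

**Assumption C** *$\|a\|_{C^r}\le H$ for some $r\ge1$.*

The $C^r$ norm bounds the derivatives of orders $0,\dots,\lceil r\rceil-1$, and the Hölder constants, with exponent $r-\lceil r\rceil+1$, of those of the highest order.

**Theorem 2** *Let assumptions A and B hold and let $1\le p\le\infty$. There is a constant $C$, depending only on $d$ and $L$, with the following properties.*

*(i) For every collection $\mathcal F$ there is a tree function $b$ for $\mathcal F$, with $C$-regular components, such that $\|a-b\|_p\le C\max_{S\in\mathcal F}\delta_S(a)$. In particular, (3) holds.*

*(ii) If assumption C also holds, the components of $b$ have $C^r$ norms bounded in terms of $d,L,r,H$.*

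*(iii) $C^{-1}\delta_S(a)\le\beta_S(a)\le C\delta_S(a)$ for every group $S$.*

A maximum over no groups is zero. I now turn to estimation, and take $p=2$.

**Assumption D** *The errors $U_i=Y_i-a(X_i)$ satisfy $E(e^{tU_1}\mid X_1)\le e^{\sigma^2t^2/2}$ for all real $t$ and some $\sigma>0$.*

Give each group $S$ a tolerance $\epsilon_S\in[0,\infty]$, which may depend on $n$. Let $\Theta$ be the class of functions that satisfy assumptions B and C and have $\delta_S(a)\le\epsilon_S$ for all $S$. Put

$$\mathcal F_t=\{S:\epsilon_S\le t\},\qquad \rho_n=\inf_{t\ge0}\Big(t+n^{-r/(2r+d_{\mathcal F_t})}\Big).$$

**Theorem 3** *There is an estimator $\hat a$, constructed from the data and $d,L,r,H,\sigma$ only, such that under assumptions A–D*

$$E\|\hat a-a\|_2^2\le C\min_{\mathcal F}\Big(\max_{S\in\mathcal F}\delta_S(a)^2+n^{-2r/(2r+d_{\mathcal F})}\Big).\tag{7}$$

*Its risk on $\Theta$ is therefore at most $C\rho_n^2$. Conversely, let assumption A hold, let the errors be $N(0,\sigma^2)$ and independent of the regressors, and let $H\ge1+\|x_1+\dots+x_d\|_{C^r}$. Then every estimator $\tilde a$ has*

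$$\sup_{a\in\Theta}E\|\tilde a-a\|_2^2\ge c\rho_n^2 .$$

*The positive constants $c,C$ depend only on $d,L,r,H,\sigma$.*

For example, take three inputs in each of three periods and $r=2$. Give the periods tolerance $\epsilon_1$, give the input types tolerance $\epsilon_2\ge\epsilon_1$, and leave the other groups unrestricted. The minimax rate is

$$\min\big\{n^{-2/13},\ \epsilon_1+n^{-2/7},\ \epsilon_2+n^{-2/5}\big\}.$$

The first two terms belong to the unconstrained model and to Pinkse's model. The third is available because of theorem 2, although approximate additivity was not assumed.

## 4 Further Issues

### 4.1 The Slope Condition

Theorem 1 fails if the lower bound on the slopes is replaced with strict monotonicity. For small $\eta>0$ let

$$a(x,y,z)=x+y+\tfrac1{10}\sin\big(2\pi(y-x)\big)+\eta z .$$

Then $\delta_{\{1,2\}}(a)=0$. Dropping $\eta z$ shows that $\delta_{\{2,3\}}(a)\le\eta$.

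Draw $x_i,y_i$ independently and uniformly from a small fixed neighborhood of $(2i-1)/6$, for $i=1,2,3$, and draw $z$ uniformly. With indices modulo 3,

$$a(x_i,y_{i+1},z)-a(x_{i+1},y_i,z)\ge1/10,\qquad i=1,2,3.$$

For an additive function these three differences sum to zero. For any nondecreasing transformation $b$ of one, at least one difference is therefore nonpositive. The values of $|a-b|$ at the six points then sum to at least $1/10$. Each point has a bounded density, so $\|a-b\|_1$ exceeds a positive constant that does not depend on $\eta$.

Regressors that belong to no group in $\mathcal F$ need not have monotone effects for (3) to hold. It suffices that $a$ be $L$-Lipschitz in them. Adding $2L$ times their sum makes $a$ $3L$-regular and changes none of the distances in (3).

### 4.2 Specification Testing

Under assumptions A and B, theorem 2 reduces a test of (2), with increasing link, to tests of WS. Suppose that each of the $d-1$ adjacent pairs $S$ has a test of level $\alpha/(d-1)$ with power at least $1-\alpha'$ when $\delta_S(a)\ge\eta$. Reject (2) if any of these tests rejects. The combined test has level $\alpha$. It has power at least $1-\alpha'$ when the distance from $a$ to (2) is at least $C\eta$. The same argument applies to every model of the form (5).

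## 5 Conclusions

For regression functions on a cube, with slopes and regressor density bounded above and away from zero, separability restrictions can be combined at the cost of a constant factor in the bias. Approximate separability in overlapping groups thus implies approximate additivity of the same order. For Hölder functions and normal errors, this determines the minimax rate under any tolerances on the separability defects. I have not determined the best dependence of the constant on $d$, nor treated general convex supports.

## 6 References Cited

Aczél, J. (1966), *Lectures on Functional Equations and Their Applications*, Academic Press.

Baraud, Y. and L. Birgé (2014), "Estimating composite functions by model selection," Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 50, 285–314.

Barron, A.R. (1991), "Complexity regularization with application to artificial neural networks," in *Nonparametric Functional Estimation and Related Topics*, Kluwer, 561–576.

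Bickel, P.J. and D.A. Freedman (1981), "Some asymptotic theory for the bootstrap," Annals of Statistics 9, 1196–1217.

Blum, M., M. Luby and R. Rubinfeld (1993), "Self-testing/correcting with applications to numerical problems," Journal of Computer and System Sciences 47, 549–595.

Breiman, L. and J.H. Friedman (1985), "Estimating optimal transformations for multiple regression and correlation," Journal of the American Statistical Association 80, 580–598.

Chambers, C.P. and F. Echenique (2025), "Decision theory and the 'almost implies near' phenomenon," working paper.

Chein, M., M. Habib and M.C. Maurer (1981), "Partitive hypergraphs," Discrete Mathematics 37, 35–50.

Debreu, G. (1960), "Topological methods in cardinal utility theory," in *Mathematical Methods in the Social Sciences, 1959*, Stanford University Press, 16–26.

Deroin, B., V. Kleptsyn, A. Navas and K. Parwani (2013), "Symmetric random walks on Homeo$^+(\mathbb R)$," Annals of Probability 41, 2066–2089.

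Feige, U., M. Feldman and I. Talgam-Cohen (2016), "Approximate modularity revisited," arXiv:1612.02034.

Gorman, W.M. (1968), "The structure of utility functions," Review of Economic Studies 35, 367–390.

Gowers, W.T. and J. Long (2020), "Partial associativity and rough approximate groups," Geometric and Functional Analysis 30, 1583–1647.

Horowitz, J.L. (2001), "Nonparametric estimation of a generalized additive model with an unknown link function," Econometrica 69, 499–513.

Horowitz, J.L. and E. Mammen (2007), "Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions," Annals of Statistics 35, 2589–2619.

Hyers, D.H. (1941), "On the stability of the linear functional equation," Proceedings of the National Academy of Sciences 27, 222–224.

Kalton, N.J. and J.W. Roberts (1983), "Uniformly exhaustive submeasures and nearly additive set functions," Transactions of the American Mathematical Society 278, 803–816.

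Krantz, D.H., R.D. Luce, P. Suppes and A. Tversky (1971), *Foundations of Measurement*, volume I, Academic Press.

Leontief, W.W. (1947), "Introduction to a theory of the internal structure of functional relationships," Econometrica 15, 361–373.

Pinkse, J. (2001), "Nonparametric regression estimation using weak separability," working paper.

Schmidt-Hieber, J. (2020), "Nonparametric regression using deep neural networks with ReLU activation function," Annals of Statistics 48, 1875–1897.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, Springer.

van der Vaart, A.W. and J.A. Wellner (1996), *Weak Convergence and Empirical Processes*, Springer.

## A Proofs

### A.1 Conventions and Preliminary Lemmas

Through A.5, $c$ and $C$ are positive constants that depend only on $d$ and $L$. Bounds on $C^r$ norms may also depend on $r$ and $H$. The symbol $\asymp$ denotes equality up to such constants, and *regular* means $C$-regular. A *box* is a product of intervals with lengths in $[c,C]$. Results for the unit cube carry over to boxes by rescaling.

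By assumption A, I can work with the uniform distribution. Norms and averages refer to the uniform distribution on the box in question. Given $\epsilon\ge0$, I write $b\approx b'$ if $\|b-b'\|_p\le C\epsilon$. The norm is taken over all variables that have not been fixed.

A regular function $b$ on a box has the regular extension $b(\pi x)+\sum_j(x_j-(\pi x)_j)$ to the whole space, where $\pi$ is the projection onto the box. I use such extensions without comment. Averages and compositions of regular functions are regular, and so are inverses of univariate ones.

The relation $\approx$ survives averaging over a variable and applying a regular function. It also survives the following two operations.

- *Substitution.* The argument can be replaced with a random point of the box whose density is at most $C$.
- *Fixing a variable.* If a bounded number of relations hold in $(\omega,x)$, they all hold in $x$ for one common value of $\omega$. This is because the average over $\omega$ of $\|e(\omega,\cdot)\|_p$ is at most $\|e\|_p$.

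Let $\mathbf 1$ be a vector of ones.

**Lemma 1** *Let $g$ be regular on $[0,1]^q$ and let $X$ be uniform. Let $v=g(\lambda\mathbf 1)$ with $0<\lambda<1$, and $\varrho=\min(\lambda,1-\lambda)$. Fix a coordinate $j$.*

*(i) The set $\{g=v\}$ lies within $C\varrho$ of $\lambda\mathbf 1$. Its projection that omits $x_j$ contains the cube of radius $c\varrho$ about $\lambda\mathbf 1$.*

*(ii) The density of $g(X)$ at $v$ is $\asymp\varrho^{q-1}$. Given $g(X)=v$, the density of $X^{-j}$ on that projection is $\asymp\varrho^{1-q}$.*

*(iii) Let $g'$ be regular on a box of dimension at least $q$, with range contained in that of $g$. Then its density is at most $C$ times that of $g$.*

**Proof:** Let $g$ be $K$-regular. By reflection assume $\lambda\le1/2$. On the level set, $x_i/K\le v-g(0)\le qK\lambda$ for every $i$. Conversely, if $x^{-j}$ is within $\varrho/(qK^2)$ of $\lambda\mathbf 1$ in each coordinate, then $g=v$ has a solution $x_j$ within $\varrho$ of $\lambda$. This proves (i).

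The map $x\mapsto(x^{-j},g(x))$ has Jacobian in $[1/K,K]$, which gives (ii). Finally, $\varrho$ is comparable to the distance from $v$ to the nearer end of the range, so (iii) follows from (ii). □

**Lemma 2** *Let $b$ be regular on a box, and let $\bar b$ be its average over $z=x^{-S}$. There is a regular $m$ with $\|b-m(\bar b,z)\|_p\le C\delta_S(b)$.*

**Proof:** Let $G_z$ and $\bar G$ be the quantile functions of $b(X^S,z)$ and $\bar b(X^S)$. Put $m(u,z)=G_z(\bar G^{-1}(u))$. By lemma 1, both quantile functions have derivative $\asymp\min(t,1-t)^{1/|S|-1}$ at $t$. Hence $m$ is regular in $u$. It is regular in $z$ because quantiles preserve inequalities and shifts.

Take any $b^*\in\mathcal W_S$, and let $\Delta=\|b-b^*\|_p$. After randomizing at atoms, the index of $b^*$ is a nondecreasing function of a uniform variable $V$ that is independent of $Z=X^{-S}$. Each of $b^*(X^S,z)$ and $\bar b^*(X^S)$ is then a nondecreasing function of $V$, and so equals its own quantile function at $V$ almost surely.

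The $L^p$ distance between two quantile functions is at most that between the random variables (Bickel and Freedman, 1981, section 8; take limits for $p=\infty$). Therefore

$$\|b(X)-G_Z(V)\|_p\le2\Delta,\qquad\|\bar b(X^S)-\bar G(V)\|_p\le2\Delta .$$

Since $G_Z(V)=m(\bar G(V),Z)$, it follows that $\|b-m(\bar b,z)\|_p\le C\Delta$. The function $m$ does not depend on $b^*$, so take the infimum. □

**Lemma 3** *Let $b$ be regular on a box whose coordinates are partitioned into $S_1,\dots,S_D$, $D\ge1$. Let $g_i(x^{S_i})$ be regular. Suppose that, for each $i$, $b\approx$ some measurable function of $(g_i,x^{-S_i})$. Then $b\approx m(g_1,\dots,g_D)$ for a regular $m$ with the same range as $b$. If $b$ and the $g_i$ have $C^r$ norms at most $C$, then so does $m$.*

A coordinate that is to be left alone forms its own block, with $g_i$ the identity.

**Proof:** Consider one block $[0,1]^q$ with function $g$. For $\xi$ uniform on $[-\frac12,\frac12]^q$, let

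$$\Gamma_\xi(t)=t\mathbf 1+t(1-t)\xi,\qquad0\le t\le1.$$

This curve joins $0$ to $\mathbf 1$, and its coordinates have slopes in $[\frac12,\frac32]$. Let $\gamma_\xi(u)$ be its point at which $g=u$.

For given $t$, the point $\Gamma_\xi(t)$ is uniform on a cube of side $t(1-t)$. By lemma 1, the density of $g(X)$ at $g(\Gamma_\xi(t))$ is at most $C(t(1-t))^{q-1}$. The density of $\gamma_\xi(g(X))$ at $x$ is therefore at most

$$C\int_0^1\frac{1\{|x_1-t|\le t(1-t)/2\}}{t(1-t)}\,dt\le C .$$

Let $\mathcal R_i$ be the operator that replaces $x^{S_i}$ with $\gamma_{\xi_i}(g_i(x^{S_i}))$ and averages over $\xi_i$. It is bounded on $L^p$ and fixes functions of $(g_i,x^{-S_i})$. Thus $\mathcal R_ib\approx b$, and by telescoping $\mathcal R_1\cdots\mathcal R_Db\approx b$. The left side is $m(g_1,\dots,g_D)$, where

$$m(u)=E\,b\big(\gamma_{\xi_1}(u_1),\dots,\gamma_{\xi_D}(u_D)\big).$$

This function is regular and takes the two extreme values of $b$ at its extreme corners. For $r\ge1$, bounds on $C^r$ norms are preserved by composition, averaging and inversion of a univariate regular function. □

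**Lemma 4** *Let $g$ be regular on a box with three nonempty blocks of coordinates $x,y,z$. Let $E_0,E_1,E_2$ be the conditional expectations given $g$, $(g,z)$ and $(g,x)$. For every $b\in L^p$,*

$$\|b-E_0b\|_p\le C\big(\|b-E_1b\|_p+\|b-E_2b\|_p\big).$$

*In particular, if $b\approx$ a function of $(g,z)$ and $b\approx$ a function of $(g,x)$, then $b\approx$ a function of $g$.*

**Proof:** Work on the unit cube. Fix a level $v=g(\lambda^*\mathbf 1)$ and let $\varrho=\min(\lambda^*,1-\lambda^*)$. The operator $E_1E_2$ describes a Markov chain on $\{g=v\}$. Each round redraws $(x,y)$ given $z$, and then $(y,z)$ given $x$. I show that the chain satisfies Doeblin's condition uniformly in $v$. Below, a scalar in place of a block stands for that multiple of $\mathbf 1$.

First consider a deterministic round. Given $\mu$, define $\lambda$ and $\mu'$ by

$$g(\lambda,\lambda,\mu)=v=g(\lambda,\mu',\mu').$$

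If $\mu\ge\lambda^*$, monotonicity gives $\lambda\le\lambda^*\le\mu'\le\mu$. Regularity gives $\mu-\mu'\ge c(\mu'-\lambda)\ge c(\mu'-\lambda^*)$. The other case is symmetric, so $|\mu'-\lambda^*|\le|\mu-\lambda^*|/(1+c)$.

Now fix $\theta\in(0,1)$. Call a redraw successful if the redrawn coordinates land within $\theta\varrho$ of the point on their diagonal at which $g=v$. By lemma 1(i), that point is within $C\varrho$ of an end of the diagonal. Lemma 1, applied to the redrawn coordinates with $j$ in the block $y$, then shows that success has probability at least $c\theta^d$.

After one successful round, $z$ is within $\theta\varrho$ of some $\mu\mathbf 1$ with $|\mu-\lambda^*|\le C\varrho$. Each further successful round updates $\mu$ as the deterministic round does, up to an error $C\theta\varrho$. After $N$ further successful rounds, $z$ is within $C((1+c)^{-N}+\theta)\varrho$ of $\lambda^*\mathbf 1$.

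Take $N$ large and $\theta$ small, both constants. By lemma 1, the law of the next $x$ then dominates $c$ times the uniform law on a fixed cube of radius $c\varrho$ about $\lambda^*\mathbf 1$. The redraw that follows depends only on $x$. This is Doeblin's condition.

It follows that $\|(E_1E_2)^{N_0}-E_0\|_{\infty\to\infty}\le1/4$ for a constant $N_0$. By symmetry the same holds for the adjoint $(E_2E_1)^{N_0}-E_0$. Duality and interpolation bound the norm on every $L^p$ by $1/2$. Hence

$$\|b-E_0b\|_p\le2\|b-(E_1E_2)^{N_0}b\|_p\le2N_0\big(\|b-E_1b\|_p+\|b-E_2b\|_p\big).$$

For the last claim, note that $\|b-E_ib\|_p\le2\|b-b'\|_p$ whenever $E_ib'=b'$. □

**Lemma 5** *(i) Let $g(x,y)$ be regular on a box. Let $f(y)$ have mean $\bar f$, and let $G$ be measurable. Then $\|f-\bar f\|_p\le C\|f(y)-G(g(x,y))\|_p$.*

*(ii) Let $b=\psi(x)+\Psi(y,z)$ be regular on a box, with defect at most $C\epsilon$ in the group $(x,y)$. Then $\Psi\approx\Psi_1(y)+\Psi_2(z)$ for regular $\Psi_1,\Psi_2$.*

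**Proof:** (i) Let $e(y)$ be the average over $x$ of $|f(y)-G(g(x,y))|$. Suppose $|y-y'|\le c$ for a small constant $c$. By lemma 1, the densities of $g(X,y)$ and $g(X,y')$ are then both bounded below on a common interval whose length is bounded below. Integrating over it gives

$$|f(y)-f(y')|\le C\big(e(y)+e(y')\big).$$

Partition the $y$-box into a bounded number of equal small cells. Then $f(y)$ differs from its cell mean by at most $C(e(y)+\|e\|_1)$. The means of adjacent cells differ by at most $C\|e\|_1$. This gives (i).

(ii) Let $\Psi_1$ be the average of $\Psi$ over $z$. By lemma 2, $b\approx m(\psi+\Psi_1,z)$. So $\Psi(y,z)-\Psi_1(y)\approx G_z(\psi(x)+\Psi_1(y))$, where $G_z(u)=m(u,z)-u$. Apply (i) for each $z$, and let $\Psi_2$ be the average of $\Psi-\Psi_1$ over $y$. □

### A.2 Almost Commuting Maps

**Lemma 6** *Let $(s,y)\mapsto A_sy$ and $(t,y)\mapsto B_ty$ be regular on $\mathbb R^2$, with $A_0y=B_0y=y$. Suppose that $A_sB_ty\approx B_tA_sy$ on the box $(s,t,y)\in[0,c_0]^2\times[-c_0,c_0]$. Then there are regular $\phi,\alpha,\beta$ such that, on a smaller box,*

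$$\phi(A_sB_ty)\approx\alpha(s)+\phi(y)+\beta(t).$$

**Proof:** Let both maps be $K$-regular. Put $e(s,t,y)=|A_sB_ty-B_tA_sy|$ and $c_1=c_0/(8K^2)$.

*Step 1: a base point.* Fix $u\in[c_1,2c_1]$ and $y_0\in[0,c_1]$ so that

$$e(u,\cdot,\cdot)\approx0,\quad e(u,\cdot,y_0)\approx0,\quad e(\cdot,\cdot,y_0)\approx0,\quad e(\cdot,\cdot,A_uy_0)\approx0.\tag{8}$$

Write $J=A_u$, $y_i=J^iy_0$ and $I=[y_0,y_1)$. Then $u/K\le y_{i+1}-y_i\le Ku$, and $[y_{-1},y_3]\subset[-c_0,c_0]$.

For $s\in[0,u]$, define $s'$ by $JA_{s'}y_0=A_sJy_0$. The map $s\mapsto s'$ is a $K^3$-regular bijection of $[0,u]$. Every $y\in I$ equals $B_ty_0$ for some $t\in[0,c_0]$, and (8) gives

$$A_sJB_ty_0\approx A_sB_tJy_0\approx B_tA_sJy_0=B_tJA_{s'}y_0\approx JB_tA_{s'}y_0\approx JA_{s'}B_ty_0 .$$

Thus

$$A_sJy\approx JA_{s'}y\quad\text{on }[0,u]\times I.\tag{9}$$

*Step 2: the random walk.* Let $0<\tau\le c_1/(4K^3)$. Consider the walk $y\mapsto B_ty$ with $t$ uniform on $[0,\tau]$, and let $\Pi$ be its transition operator. A step has length at most $K\tau$. The density of the step length is at most $K/\tau$, and is at least $1/(K\tau)$ on $[0,\tau/K]$.

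A walk that starts below a level $\ell$ visits $[\ell-K\tau,\ell)$. From there, at most $4K^2$ steps with lengths in $[\tau/(4K),\tau/(2K)]$ take it into $[\ell-\tau/(2K),\ell)$. Each such step has probability at least $1/(4K^2)$. The law of its first position at or above $\ell$ therefore dominates $c_2$ times the uniform law on $[\ell,\ell+\tau/(2K)]$. Here $c_2>0$ depends on $K$ but not on $\tau$.

Let $V_0=[y_0,y_0+2K^2\tau]$, which lies in the lower half of $I$, and let $V_1=[y_1,y_1+K\tau]$. Apply the last bound at levels $2K\tau$ apart in the upper half of $I$, ending at $y_1$. For any two starting points in $V_0$, the laws of the first position in $V_1$ then differ in total variation by at most

$$\theta=(1-c_2)^{\lfloor c_1/(4K^2\tau)\rfloor}.$$

Fix $\tau$ so that $\theta K^3\le1/2$. From now on $\tau$ is a constant. Each step has mean length at least $\tau/(2K)$, so the expected time to reach $V_1$ is at most $C$.

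*Step 3: the scale.* Consider a second chain, on $I$. It moves $y$ to $B_t^{-1}y$, and then applies $J$ if the result is below $y_0$. View $I$ as a circle. The transition density is at most $C$, and is at least $c$ on an arc of length $c$ immediately below the current point. After a bounded number of steps it is thus at least $c$ everywhere. So the chain has a stationary distribution with density in $[c,C]$.

Let $\phi$ be its distribution function. Extend $\phi$ to $[y_{-1},y_4]$ by $\phi(Jy)=\phi(y)+1$. The extension is regular. For $y\in I$, stationarity reads

$$\phi(y)=E\Big[\min\{\phi(B_ty),1\}-\phi(B_ty_0)+\max\{\phi(B_tJ^{-1}y),0\}\Big],$$

where the expectation is over $t$. By (8),

$$\phi(B_tJ^{-1}y)=\phi(JB_tJ^{-1}y)-1\approx\phi(B_ty)-1 .$$

Since $\min(v,1)+\max(v-1,0)=v$, it follows that $\Pi\phi-\phi\approx\Pi\phi(y_0)$ on $I$. By (8) again, $\Pi\phi(Jy)\approx\Pi\phi(y)+1$ on $[y_0,y_2]$. Hence

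$$\Pi\phi-\phi\approx\Pi\phi(y_0)\quad\text{on }[y_0,y_3].\tag{10}$$

*Step 4: contraction.* Let $D_s(y)=\phi(A_sy)-\phi(y)$. By the hypothesis and (10),

$$\Pi D_s(y)\approx\Pi\phi(A_sy)-\Pi\phi(y)\approx D_s(y)\quad\text{on }[0,u]\times[y_0,y_2].\tag{11}$$

By (9), $D_s(Jy)\approx D_{s'}(y)$ on $[0,u]\times I$. Put $\tilde D_s=\Pi D_s$ and

$$\eta(s)=\int_{y_0}^{y_2}\big(|D_s-\tilde D_s|+|D_{s'}-\tilde D_{s'}|\big)dy+\int_I|D_s\circ J-D_{s'}|\,dy .$$

Then $\eta\approx0$ on $[0,u]$.

The step density is bounded, so $|\tilde D_s-\Pi\tilde D_s|=|\Pi(D_s-\tilde D_s)|\le C\eta(s)$ at every point of $I$. Write osc for the supremum minus the infimum. Optional stopping at the entrance to $V_1$ and step 2 give

$$\operatorname{osc}_{V_0}\tilde D_s\le\theta\operatorname{osc}_{V_1}\tilde D_s+C\eta(s).$$

For $y\in V_1$, the random point $\zeta=J^{-1}B_ty$ lies in $V_0$ and has density at most $C$. Hence $\tilde D_s(y)=ED_s(J\zeta)$ is within $C\eta(s)$ of $E\tilde D_{s'}(\zeta)$. With $\Omega(s)=\operatorname{osc}_{V_0}\tilde D_s$, this yields

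$$\Omega(s)\le\theta\,\Omega(s')+C\eta(s).$$

Take $L^p$ norms in $s$. The change of variable $s\mapsto s'$ costs a factor of at most $K^3$, and $\theta K^3\le1/2$. Since $\Omega$ is bounded, $\Omega\approx0$. Together with (11) this gives

$$\phi(A_sy)\approx\phi(y)+\alpha(s)\quad\text{on }[0,u]\times V_0,\tag{12}$$

where $\alpha(s)$ is the average of $D_s$ over $V_0$. The function $\alpha$ is regular.

*Step 5: the second family.* Restrict $s$, $t$ and $y-y_0$ to $[0,c]$, with $c\le u$ so small that $B_ty\in V_0$. Let $G_t(y)=\phi(B_ty)-\phi(y)$. By the hypothesis and (12),

$$G_t(A_sy)\approx\phi(A_sB_ty)-\phi(A_sy)\approx G_t(y).$$

Lemma 5(i), applied for each $t$, gives $G_t(y)\approx\beta(t)$. Here $\beta(t)$ is the average of $G_t$, which is regular in $t$. Now apply (12) at $B_ty$. □

### A.3 From a Small Box to the Cube

In this subsection $S\cup T=\{1,\dots,d\}$ and $\epsilon=\max\{\delta_S(a),\delta_T(a)\}$. Write $x,y,z$ for the blocks $P,Q,R$. Lemma 2 provides regular $m_1,m_2,g,h$ with

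$$a\approx m_1(g(x,y),z)\approx m_2(x,h(y,z)).\tag{13}$$

These four functions remain fixed. Call $a$ *nearly additive* on a box if $a\approx F(\psi_P(x)+\psi_Q(y)+\psi_R(z))$ there, for regular $F,\psi_P,\psi_Q,\psi_R$.

In lemma 7, some coordinates of a box may be held fixed, provided that each block keeps a free coordinate. The lemma also holds with the roles of $x$ and $z$ exchanged.

**Lemma 7** *Let (13) hold on $\mathcal X\times\mathcal Y\times\mathcal Z$ and on $\mathcal X\times\mathcal Y'\times\mathcal Z'$, where the dimension of the second box is at least that of the first. Suppose that $h(\mathcal Y'\times\mathcal Z')\subset h(\mathcal Y\times\mathcal Z)$ and that $a$ is nearly additive on the first box. Then on the second box*

$$a\approx F\big(\psi_P(x)+\kappa(h(y,z))\big)\tag{14}$$

*for a regular $\kappa$ and the same $F,\psi_P$. Moreover, $a$ is nearly additive on the second box.*

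**Proof:** Put $N(x,v)=F^{-1}(m_2(x,v))-\psi_P(x)$. Let $\kappa(v)$ be its average over $x\in\mathcal X$, which is regular. On the first box $N(x,h)\approx\psi_Q+\psi_R$, so $N(x,h)\approx\kappa(h)$. This relation involves only $x$ and $h$. By lemma 1(iii) it carries over to the second box, which gives (14).

On that box $\psi_P+\kappa(h)\approx F^{-1}(m_1(g,z))$, which is separable in $(x,y)$. Apply lemma 5(ii). □

**Lemma 8** *$a$ is nearly additive on some $d$-dimensional box.*

**Proof:** First let $x,y,z$ be scalars. Define $A_s,B_t$ by (4). They are regular, and $A_0=B_0$ is the identity. Let $x_0,z_0\in[\frac13,\frac12]$, $s,t\in[0,c_0]$ and $|y-\frac12|\le c_0$, with $c_0$ so small that all points below are in the cube. Each of these points has a bounded density when the five variables are uniform. So (13) gives

$$\begin{aligned}a(x_0+s,y,z_0+t)&\approx a(x_0,A_sy,z_0+t)\approx a(x_0,B_tA_sy,z_0),\\ a(x_0+s,y,z_0+t)&\approx a(x_0+s,B_ty,z_0)\approx a(x_0,A_sB_ty,z_0).\end{aligned}$$

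Fix $x_0,z_0$ so that these relations hold in $(s,t,y)$. Since $a(x_0,\cdot,z_0)$ is regular, $A_sB_ty\approx B_tA_sy$. Apply lemma 6 with the origin of $y$ at $\frac12$. The second line then shows that $a$ is nearly additive on a box, with $F=a(x_0,\phi^{-1}(\cdot),z_0)$.

In general, keep one coordinate of each block free and fix the others in $[\frac13,\frac23]$. Choose the fixed values so that (13) holds on this slice, and also on the larger slice on which only the extra $x$-coordinates are fixed. The scalar case gives a three-dimensional box $\mathcal X\times\mathcal Y\times\mathcal Z$ on which $a$ is nearly additive.

Sufficiently small full-dimensional cubes $\mathcal Y',\mathcal Z'$ about the centers of $\mathcal Y,\mathcal Z$ satisfy the range condition of lemma 7. So $a$ is nearly additive on $\mathcal X\times\mathcal Y'\times\mathcal Z'$. Apply the lemma again, with $x$ and $z$ exchanged, to small full-dimensional cubes about the centers of $\mathcal X$ and $\mathcal Y'$. □

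**Lemma 9** *$a$ is nearly additive on $[0,1]^d$.*

**Proof:** Let $a$ be nearly additive on a $d$-dimensional box $\mathcal X\times\mathcal Y\times\mathcal Z$. A superscript $+$ denotes the part of a box between its center and its top corner.

*Enlarging $\mathcal Y$.* Form $\mathcal Y'$ by lowering the lower endpoints of $\mathcal Y$ by $c_3$, or to zero if that is nearer. Choose $c_3$ so that

$$h(\mathcal Y'\times\mathcal Z^+)\subset h(\mathcal Y\times\mathcal Z),\qquad g(\mathcal X^+\times\mathcal Y')\subset g(\mathcal X\times\mathcal Y).$$

This choice depends only on the sides of $\mathcal X,\mathcal Z$ and on the regularity of $g,h$. Lemma 7 gives regular $\kappa,\gamma$ with

$$\begin{aligned}F^{-1}(a)&\approx\psi_P+\kappa(h)&&\text{on }\mathcal X\times\mathcal Y'\times\mathcal Z^+,\\ F^{-1}(a)&\approx\gamma(g)+\psi_R&&\text{on }\mathcal X^+\times\mathcal Y'\times\mathcal Z.\end{aligned}$$

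On the intersection of these boxes,

$$\kappa(h(y,z))-\psi_R(z)\approx\gamma(g(x,y))-\psi_P(x).$$

Let $\tilde\psi_Q(y)$ be the average of the left side over $z\in\mathcal Z^+$. It is regular. The right side does not depend on $z$, so both sides are $\approx\tilde\psi_Q(y)$. Hence $a\approx F(\Sigma)$ on both boxes, where $\Sigma=\psi_P+\tilde\psi_Q+\psi_R$.

In the first box fix a suitable $z$ and invert $m_1(\cdot,z)$. This shows that $g\approx$ a function of $\psi_P+\tilde\psi_Q$ on $\mathcal X\times\mathcal Y'$. By (13), $a\approx$ a function of $(\Sigma,z)$ on all of $\mathcal X\times\mathcal Y'\times\mathcal Z$. The second box shows in the same way that $a\approx$ a function of $(\Sigma,x)$ there. By lemmas 4 and 3, $a$ is nearly additive on $\mathcal X\times\mathcal Y'\times\mathcal Z$.

The upper endpoints are treated symmetrically. Since $\mathcal X$ and $\mathcal Z$ do not change, a bounded number of repetitions makes $\mathcal Y$ the whole unit cube of its block.

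*Enlarging $\mathcal Z$ and $\mathcal X$.* With $\mathcal Y$ the whole cube, form $\mathcal Z'$ by lowering the lower endpoints of $\mathcal Z$ by $c_4$, or to zero. Choose $c_4$, depending only on $d$ and the regularity of $h$, so that $h(\mathcal Y^+\times\mathcal Z')\subset h(\mathcal Y\times\mathcal Z)$. By lemma 7, $a$ is nearly additive on $\mathcal X\times\mathcal Y^+\times\mathcal Z'$. The first part of the proof restores $\mathcal Y$. Repeat, and treat the upper endpoints and $\mathcal X$ in the same way.

Start this procedure from lemma 8. The step sizes never depend on the current $F$ and $\psi$'s. The total number of steps is therefore bounded in advance, and the final constants depend only on $d$ and $L$. □

### A.4 Proof of Theorem 1

Let $\epsilon=\max\{\delta_S(a),\delta_T(a)\}$ and $w=x^{-(S\cup T)}$. If $w$ is empty, apply lemma 9. Otherwise let $\bar a$ be the average of $a$ over $w$. Averaging over variables outside a group preserves separability in that group, so it does not increase the defect. Lemma 9 thus gives $\bar a\approx F(\psi_P+\psi_Q+\psi_R)$.

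By lemma 2, $a\approx m(g(x,y),z,w)$ with $m$ and $g$ regular. Averaging over $w$ gives $\bar a\approx\bar m(g,z)$ with $\bar m$ regular. Inverting $\bar m(\cdot,z)$ shows that $a\approx$ a function of $(\bar a,z,w)$. Likewise, $a\approx$ a function of $(\bar a,x,w)$.

Apply lemma 4 for each $w$, and take the $L^p$ norm in $w$. Then $a\approx$ a function of $(\bar a,w)$. By lemma 3 this function can be taken regular. Substitute the approximation to $\bar a$. □

### A.5 Proof of Theorem 2

Let $\epsilon=\max_{S\in\mathcal F}\delta_S(a)$. The approximation in theorem 1 is separable in each of $P$, $Q$, $R$, $P\cup R$ and $S\cup T$. Singletons and the full set have defect zero. At most $2^d$ applications of theorem 1 therefore give $\delta_S(a)\le C\epsilon$ for all $S\in\bar{\mathcal F}$.

Fix a node $S$ with children $S_1,\dots,S_D$, and put $f=\bar a_S$. This function is regular, and has defect at most $C\epsilon$ in each member of $\bar{\mathcal F}$ contained in $S$. Its marginal integrals over the children are the $\bar a_{S_i}$. Under assumption C, all these marginal integrals have bounded $C^r$ norms.

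*Prime nodes.* Lemmas 2 and 3 give

$$f\approx m^S(\bar a_{S_1},\dots,\bar a_{S_D}).\tag{15}$$

Here $m^S$ is regular and has the same range as $f$. Under assumption C it has a bounded $C^r$ norm.

*Complete nodes.* Here $D\ge3$. Theorem 1 for the groups $S_1\cup S_2$ and $S\setminus S_1$ gives $f\approx F(\Sigma)$, where

$$\Sigma=\psi(x^{S_1})+\psi'(x^{S_2})+\Psi(x^{S_3},\dots,x^{S_D})$$

and all the functions are regular. Since $\Sigma\approx F^{-1}(f)$, the defect of $\Sigma$ in each $S_1\cup S_i$ is at most $C\epsilon$.

Let $I_i$ average over block $i$, and $I_{-i}$ over all the other blocks. Lemma 5(ii), with $x=x^{S_1}$ and $y=x^{S_i}$, gives $(1-I_i)(1-I_{-i})\Sigma\approx0$ for $i\ge2$. For $i=1$ this holds exactly. Therefore

$$\Sigma-I_1\cdots I_D\Sigma=\sum_iI_1\cdots I_{i-1}(1-I_i)\Sigma\approx\sum_i(1-I_i)I_{-i}\Sigma .$$

Put $\Phi=F^{-1}-F^{-1}(f(0))$. It follows that

$$\Phi(f)\approx\sum_i\psi_i(x^{S_i})\tag{16}$$

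for regular functions $\psi_i$.

Next I replace the $\psi_i$ with functions that inherit the smoothness of $a$. Let $\chi$ be an infinitely differentiable density supported in $[\frac13,\frac23]$. For each $i$ choose a coordinate $j\in S\setminus S_i$, and put

$$\tilde\psi_i(x^{S_i})=\int\Phi(f(x))\,\chi(x_j)\,dx^{S\setminus S_i}.$$

This function is regular, and by (16) it is $\approx\psi_i$ plus a constant. To bound its $C^r$ norm under assumption C, write

$$\int\Phi(f)\chi(x_j)\,dx_j=\int_{f(0)}^{f(\mathbf 1)}\Phi'(v)\,G_v(x^{S\setminus\{j\}})\,dv,\qquad G_v=\int1\{f>v\}\chi(x_j)\,dx_j .$$

Where $f=v$ has a solution $x_j\in(0,1)$, $G_v$ is the upper tail of $\chi$ at that solution. It is locally constant wherever there is no solution in $[\frac13,\frac23]$. Where there is such a solution, regularity ensures that it persists on a neighborhood of radius $c$. The implicit function theorem thus bounds $\|G_v\|_{C^r}$ uniformly in $v$. Since $\Phi'$ is bounded, $\|\tilde\psi_i\|_{C^r}\le C$.

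Averaging $f\approx\Phi^{-1}(\sum_l\psi_l)$ over the blocks other than $i$ shows that $\bar a_{S_i}\approx$ a regular function of $\psi_i$. Hence $\tilde\psi_i\approx$ a function of $\bar a_{S_i}$. Lemma 3 gives $\tilde\psi_i\approx\phi_i^S(\bar a_{S_i})$. By (16) and one more application of lemma 3,

$$f\approx F^S\Big(\sum_i\phi_i^S(\bar a_{S_i})\Big).\tag{17}$$

All components in (17) are regular, with bounded $C^r$ norms under assumption C. The function $F^S$ has the same range as $f$.

*Assembly.* Compose (15) and (17) from the leaves upward, absorbing each $\bar a_{\{j\}}$ into a component at its parent. The ranges match at every node. The components are Lipschitz and there are fewer than $d$ internal nodes, so the resulting tree function $b$ satisfies $a\approx b$. This proves (i) and (ii).

For (iii), conditional expectation under the law of $X_1$ is a contraction in $L^p$ and fixes the approximation of lemma 2. Hence $\beta_S(a)\le C\delta_S(a)$. Conversely, lemma 3 with $\epsilon=\beta_S(a)$ turns the conditional mean in (6) into a member of $\mathcal W_S$ within $C\beta_S(a)$ of $a$. □

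### A.6 Proof of Theorem 3

Constants may now also depend on $r,H,\sigma$, and norms refer to the law of $X_1$.

*Upper bound.* Put $\nu_{\mathcal F}=n^{-r/(2r+d_{\mathcal F})}$, and consider the tree functions supplied by theorem 2. Rescale the range of each intermediate function and each inner sum to $[0,1]$. The components then lie in fixed Hölder balls on unit cubes of dimension at most $d_{\mathcal F}$. Changing every component by at most $\eta$ changes the tree function by at most $C\eta$.

A Hölder ball in dimension $q$ has a uniform $\eta$-net of log cardinality at most $C\eta^{-q/r}$ (van der Vaart and Wellner, 1996, theorem 2.7.1). So these tree functions have a uniformly bounded $C\nu_{\mathcal F}$-net $\mathcal N_{\mathcal F}$ with

$$\log|\mathcal N_{\mathcal F}|\le Cn\nu_{\mathcal F}^2 .$$

The rest is complexity regularization (Barron, 1991). Give $b\in\mathcal N_{\mathcal F}$ the weight $\pi_b=2^{-2^d}/|\mathcal N_{\mathcal F}|$. The weights sum to at most one over the disjoint union of the nets. Let $\hat a$ minimize

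$$\lambda\sum_i(Y_i-b(X_i))^2+\log(1/\pi_b)$$

over this union, where $\lambda>0$ is a small constant.

Put $Z_{bi}=(Y_i-b(X_i))^2-U_i^2$ and $\Delta=(b-a)(X_1)$. By assumption D and the boundedness of $\Delta$, a sufficiently small $\lambda$ gives

$$Ee^{-\lambda Z_{b1}}\le Ee^{-\lambda\Delta^2/2}\le e^{-\lambda\|b-a\|_2^2/4}.$$

Hence

$$E\sum_b\pi_b\exp\Big(\frac{n\lambda}4\|b-a\|_2^2-\lambda\sum_iZ_{bi}\Big)\le1 .$$

Keep only the term $b=\hat a$, apply Jensen's inequality, and use the definition of $\hat a$. This gives

$$\frac{n\lambda}4E\|\hat a-a\|_2^2\le\min_b\big(n\lambda\|b-a\|_2^2+\log(1/\pi_b)\big).$$

Theorem 2 now yields (7). Taking $\mathcal F=\mathcal F_t$ gives the bound on $\Theta$.

*Lower bound.* Let $t=\rho_n/2$ and $q=d_{\mathcal F_t}$. By the definition of $\rho_n$, $t\le n^{-r/(2r+q)}$. If $q\ge2$, take a prime node for $\mathcal F_t$ with children $S_1,\dots,S_q$, and put $u_i(x)=\sum_{j\in S_i}x_j$. If $q=1$, put $u(x)=x_1$. By lemma 1, the density of $u(X_1)$ is $\asymp1$ on the product of the middle halves of the ranges of the $u_i$.

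Let $\ell=\frac14n^{-1/(2r+q)}$. In that product place $N\asymp\ell^{-q}$ disjoint cubes of side $\ell$, with centers $v_k$. Let $\varphi$ be a nonzero infinitely differentiable function with $|\varphi|\le1$ and support in $(-\frac12,\frac12)^q$. For $\omega\in\{0,1\}^N$ put

$$a_\omega(x)=\sum_{j=1}^dx_j+c_5\,t\sum_{k=1}^N\omega_k\,\varphi\big((u(x)-v_k)/\ell\big).$$

Since $t\le C\ell^r$ and $r\ge1$, assumptions B and C hold for a small constant $c_5\le1$.

Each $a_\omega$ is a tree function for $\mathcal F_t$, so its defect is zero for $S\in\mathcal F_t$. For the other groups, comparison with $\sum_jx_j$ gives $\delta_S(a_\omega)\le t<\epsilon_S$. Thus $a_\omega\in\Theta$.

The $N$ perturbations have disjoint supports and squared norms $\asymp c_5^2t^2\ell^q$. Changing one coordinate of $\omega$ therefore changes the law of the sample by a Kullback–Leibler divergence of at most $Cnc_5^2t^2\ell^q\le Cc_5^2$. Assouad's lemma (Tsybakov, 2009, theorem 2.12) bounds the maximal risk below by $cNt^2\ell^q\ge c\rho_n^2$. □
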